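# A Cubic Law for Classical-Quantum Arbitrarily Varying Wiretap Channels with an Informed Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite classical-quantum arbitrarily varying wiretap channel with $T$ states, each of which has secrecy capacity at least $c$ when held fixed. The transmitter knows the state sequence and may randomize privately; the receiver does not know it. We determine the least possible secrecy capacity of such a channel up to absolute constant factors for all $c>0$ and $T\ge2$, and with the exact leading constant for fixed $c$ and $T\to\infty$. For $c\le1$ it is of order $c^3/(T\ln T)$.

## 1 Introduction

In an arbitrarily varying channel, introduced by Blackwell, Breiman and Thomasian [5], a jammer selects the state at every channel use. In Wyner's wiretap channel [21], the message must be hidden from a second receiver. For classical-quantum channels, the capacity of the first model was found by Ahlswede and Blinovsky [3], and that of the second by Devetak [13] and by Cai, Winter and Yeung [10].

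Blinovsky and Cai [6] combined the two models and gave lower bounds on the secrecy capacity, with and without channel state information (CSI) at the transmitter. The case without CSI was developed by Boche, Cai, Deppe and Nötzel [8]. There the jammer can reduce the capacity to zero even if every single state is noiseless and perfectly secure. With CSI and a state that never changes, the secrecy capacity is the minimum $c$ of the secrecy capacities of the states, as shown by Boche, Cai, Cai and Deppe [7].

We ask how much of $c$ the jammer can destroy by varying the state, when the transmitter sees every move.

Several channels with an informed transmitter have been studied. Without secrecy, random states were treated by Shannon [20], Gelfand and Pinsker [15], and Boche, Cai and Nötzel [9], and arbitrarily varying states by Ahlswede [2] and Pereg and Steinberg [19]. Goldfeld, Cuff and Permuter [16] gave achievable secrecy rates for classical channels with random states. These results concern one channel at a time. The comparison closest to ours is Jafar's bound [17] for ordinary classical channels: revealing the state to the receiver adds at most $\ln T$ to the capacity. It says nothing when $c\le\ln T$. The CSI bound of [6] assumes a non-symmetrizable main channel, and gives nothing when some mixture of the main channels is constant. To our knowledge the extremal question has not been considered, even for classical channels.

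We show that the jammer can never destroy all of $c$, and we determine how much must remain. For small $c$ the answer has a simple meaning. The transmitter can always communicate publicly at a rate of order $c^2/T$. Announcing one state costs $\ln T$ nats, and each announced position yields $c$ secret nats. The main work is to prove the sharp public rate for quantum outputs of any dimension, and to construct channels on which no code improves on announcing the states.

## 2 Definitions

Logarithms are natural, alphabets are finite and Hilbert spaces are finite-dimensional. The letter $K$ denotes absolute constants, whose value may change from line to line.

Let $\Theta=\{1,\dots,T\}$. A *classical-quantum arbitrarily varying wiretap channel* is a family of pairs of density operators $\mathcal W=\{(\rho_{x,t},\sigma_{x,t}):x\in\mathcal X,\ t\in\Theta\}$. On input $x^n$ and states $t^n$, the receiver gets $\rho_{x^n,t^n}=\bigotimes_i\rho_{x_i,t_i}$ and the wiretapper gets $\sigma_{x^n,t^n}=\bigotimes_i\sigma_{x_i,t_i}$. The Holevo quantity is denoted by $\chi$.

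A *code with CSI* consists of a stochastic encoder $E(x^n|j,t^n)$, $j=1,\dots,J_n$, and a measurement $\{D_j\}$ which does not depend on $t^n$. (Private randomization is also used in the proof in [6], and in [7].) There is no common randomness. The code is *causal* if $x_i$ is generated from $j$, $t_1,\dots,t_i$ and private randomness. With $P_n$ uniform on the messages, we require

$$\min_{t^n}\frac1{J_n}\sum_{j,x^n}E(x^n|j,t^n)\operatorname{tr}(\rho_{x^n,t^n}D_j)\to1,\qquad \max_{t^n}\chi\Big(P_n,\Big\{\sum_{x^n}E(x^n|j,t^n)\sigma_{x^n,t^n}\Big\}_j\Big)\to0 .$$

The supremum of $\liminf\frac1n\ln J_n$ over such sequences of codes is $C_{CSI}(\mathcal W)$. *Weak secrecy* only asks that the second quantity be $o(n)$.

Let $c(\mathcal W)$ be the least secrecy capacity of the $T$ channels obtained by fixing the state. Clearly $C_{CSI}(\mathcal W)\le c(\mathcal W)$. Define

$$F(c,T):=\inf\{C_{CSI}(\mathcal W):|\Theta|=T,\ c(\mathcal W)\ge c\},$$

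where alphabets and dimensions are unrestricted. Let $F_0(c,T)$ be the same infimum over channels with constant $\sigma_{x,t}$, that is, without a wiretapper.

Let $c_*=1.593\ldots$ be the positive root of $y=2(1-e^{-y})$. It minimizes $(e^y-1)/y^2$, with minimum $\kappa=1.544\ldots$. For $c>0$ put

$$\psi(c):=\min_{0<p\le1}p^2(e^{c/p}-1)=\begin{cases}\kappa c^2,&c\le c_*,\\ e^c-1,&c\ge c_*,\end{cases}$$

and put $\psi(c):=0$ for $c\le0$. Set

$$\Lambda(c,T):=\ln\Big(1+\frac{\psi(c)}T\Big),\qquad \Phi(c,T):=\frac{c}{c+\ln T}\,\Lambda(c,T).$$

We use the following facts.

**Wiretap channels** [10, 13]. The secrecy capacity of $\{(\rho_x,\sigma_x)\}$ is at most $\max_P\chi(P,\{\rho_x\})$, and at least $\chi(P,\{\rho_x\})-\chi(P,\{\sigma_x\})$ for every $P$.

**Arbitrarily varying channels** [3]; see also [4]. A family $\{\varrho_{u,t}\}$ is *symmetrizable* if there are distributions $\pi_u$ on $\Theta$ with $\sum_t\pi_u(t)\varrho_{u',t}=\sum_t\pi_{u'}(t)\varrho_{u,t}$ for all $u,u'$. Otherwise its capacity without CSI, for deterministic codes and average error, is $\max_P\min_Q\chi(P,\{\sum_tQ(t)\varrho_{u,t}\}_u)$.

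**Relative entropy.** For positive semidefinite operators put $D(A\|B):=\operatorname{tr}(A\ln A-A\ln B-A+B)$. By homogeneity and joint convexity, adding the same positive operator to both arguments cannot increase $D$. If $A=\mathbb EA_X$, then

$$\mathbb E\,D(A_X\|B)=\mathbb E\,D(A_X\|A)+D(A\|B).\tag{1}$$

Frenkel's formula [14], after a change of variable, states that for $B>0$ and $B+\Xi\ge0$,

$$D(B+\Xi\|B)=\int_0^\infty\operatorname{tr}(\Xi-sB)_+\frac{ds}{1+s}+\int_0^1\operatorname{tr}(-\Xi-sB)_+\frac{ds}{1-s}.\tag{2}$$

**Scalar estimates.** Let $\phi(s):=s\ln s-s+1$. For $y\ge-1$ and $0\le\eta\le1$,

$$\phi(1+\eta y)=y^2\int_0^\eta\frac{\eta-s}{1+sy}\,ds.\tag{3}$$

Hence $\phi(s)/(s-1)^2$ is nonincreasing and at most $1$, and

$$\frac{(s-1)^2}{2\max(1,s)}\le\phi(s)\le\frac{(s-1)^2}{2\min(1,s)},\qquad\Big|\phi(s)-\frac{(s-1)^2}2\Big|\le|s-1|^3.\tag{4}$$

Let $\bar q$ be uniform on $\Theta$, and put $d(r):=D(r\|\bar q)=\frac1T\sum_t\phi(Tr_t)$. The monotonicity just noted and $\phi(T)\ge\frac{T-1}2\ln T$ give

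$$\|r-\bar q\|_2^2\le 2d(r)/\ln T.\tag{5}$$

## 3 Main Result

**Theorem 3.1.** *There is an absolute constant $K$ such that, for all $c>0$ and $T\ge2$,*

$$F(c,T)\ge\tfrac1{14}\Phi(c,T),\qquad F_0(c,T)\ge\tfrac1{13}\Lambda(c,T),\tag{6}$$

$$F(c,T)\le K\,\Phi(c,T),\qquad F_0(c,T)\le K\,\Lambda(c,T).\tag{7}$$

*For every fixed $c>0$,*

$$\lim_{T\to\infty}T\ln T\cdot F(c,T)=\frac{c\,\psi(c)}2,\qquad\lim_{T\to\infty}T\cdot F_0(c,T)=\frac{\psi(c)}2.\tag{8}$$

*The lower bounds are achieved by causal codes. The upper bounds are witnessed by classical channels, and remain valid under weak secrecy.*

In particular, $C_{CSI}(\mathcal W)>0$ if and only if every single state has positive secrecy capacity. No symmetrizability condition is needed. For $c\le c_*$, the first limit in (8) is $\frac\kappa2c^3\approx0.772\,c^3$.

**Proof.** We begin with (6), which rests on two lemmas.

Following Shannon [20], let the input letters be *strategies* $u=(u_t)_t\in\mathcal X^\Theta$: in state $t$ the transmitter sends $u_t$. This gives the family $\varrho_{u,t}:=\rho_{u_t,t}$. Every code for this family without CSI is a causal code for the main channel.

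**Lemma 3.2.** *Let $Q$ be a distribution on $\Theta$, and let $P=\prod_tP_t$ be a product distribution on strategies. Put*

$$\bar\chi:=\sum_tQ(t)\,\chi(P_t,\{\rho_{x,t}\}_x),\qquad I:=\chi\Big(P,\Big\{\sum_tQ(t)\rho_{u_t,t}\Big\}_u\Big).$$

*Then $\psi(\bar\chi-2I)\le2TI$.*

*Proof.* We first recall the representing measure of Liu, Hirche and Cheng [18], in the form we need. Let $B>0$ and $B+\Xi\ge0$. The functions $s\mapsto\operatorname{tr}(\pm\Xi-sB)_+$ on $[0,\infty)$ are convex, nonincreasing, Lipschitz and eventually zero. The one with the minus sign vanishes for $s\ge1$. So they equal $\int(\pm y-s)_+\,d\nu(y)$ for a finite measure $\nu$ on $[-1,\infty)\setminus\{0\}$. Applying (2) to operators and to scalars gives

$$D(B+\eta\Xi\|B)=\int\phi(1+\eta y)\,d\nu(y)\qquad(0\le\eta\le1).\tag{9}$$

Fix $\lambda>0$, and put $\eta:=\lambda/(1+\lambda)$ and $w:=\phi(1-\eta)\ge\eta^2/2$. The integrand in (3) is the product of $\frac{(\eta-s)_+}{1-s}$ and $\frac{1-s}{1+sy}$, both nonincreasing on $[0,1]$. Chebyshev's integral inequality gives the first of the following bounds, and the second is immediate from (3):

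$$\phi(1+\eta y)\ge w\,\phi(1+y)\quad(y\ge-1),\qquad\phi(1+\eta y)\le w\,y^2\quad(-1\le y\le0).\tag{10}$$

Next consider $g(r):=(r-1)^2-\phi(r)=r^2-r-r\ln r$. It is concave on $[0,\frac12]$ and decreasing on $[\frac12,1]$. For $z\ge c_*$, its tangent at $e^{-z}<\frac12$ has nonnegative slope. Therefore

$$g(r)\le\alpha r+\gamma\ \text{ on }[0,1],\qquad\alpha:=z-2(1-e^{-z})\ge0,\quad\gamma:=e^{-z}(1-e^{-z}).\tag{11}$$

Let $\tau:=\sum_{t,x}Q(t)P_t(x)\rho_{x,t}$, and work on its support. Fix $t$, let $X\sim P_t$, and put

$$A_x:=Q(t)\rho_{x,t},\quad A:=\mathbb EA_X,\quad\Gamma:=(\lambda\tau-A)_+,\quad B:=A+\Gamma\ge\lambda\tau .$$

Put also $I_t:=\mathbb E\,D(\tau-A+A_X\|\tau)$. This is the information that the output carries about the single coordinate $u_t$. The coordinates are independent, so the chain rule gives $\sum_tI_t\le I$.

By (9) and (10), $w\,D(A_x\|B)\le D((1-\eta)B+\eta A_x\|B)$. Take expectations and apply (1) to both sides:

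$$w\big[\mathbb E\,D(A_X\|A)+D(B-\Gamma\|B)\big]\le\mathbb E\,D\big((1-\eta)B+\eta A_X\,\big\|\,(1-\eta)B+\eta A\big)+D(B-\eta\Gamma\|B).$$

Since $(1-\eta)B\ge\eta\tau\ge\eta(\tau-A)$, the first term on the right is at most $\eta I_t$. Let $\nu$ be the measure for $\Xi=-\Gamma$. It is concentrated on $[-1,0)$, so (9) and (10) yield

$$Q(t)\,\chi(P_t,\{\rho_{x,t}\}_x)=\mathbb E\,D(A_X\|A)\le\frac2\eta I_t+\int g(1+y)\,d\nu(y).$$

Let $\Pi$ be the support projection of $\Gamma$. We have $\int(-y)\,d\nu=\operatorname{tr}\Gamma$. Moreover $\operatorname{tr}(\Gamma-sB)_+\ge\operatorname{tr}\Gamma-s\operatorname{tr}\Pi B$, and comparing slopes at $s=0$ shows that the mass of $\nu$ is at most

$$\operatorname{tr}\Pi B=\operatorname{tr}\Pi A+\operatorname{tr}\Gamma=\lambda\operatorname{tr}\Pi\tau\le\lambda .$$

Thus $\int(1+y)\,d\nu\le\operatorname{tr}\Pi A\le Q(t)$, and (11) gives $\int g(1+y)\,d\nu\le\alpha Q(t)+\gamma\lambda$.

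Sum over $t$, use $2/\eta=2+2/\lambda$, and optimize $\lambda$:

$$\bar\chi-2I\le\alpha+2\sqrt{2TI\gamma}.$$

If $\bar\chi-2I\ge c_*$, take $z=\bar\chi-2I$ to get $2TI\ge e^z-1$. If $0<\bar\chi-2I<c_*$, take $z=c_*$, for which $\alpha=0$ and $4\gamma=1/\kappa$. If $\bar\chi\le2I$, there is nothing to prove. ∎

**Lemma 3.3.** *If $x\mapsto\rho_{x,t}$ is nonconstant for every $t$, then $\{\varrho_{u,t}\}$ is not symmetrizable.*

*Proof.* Choose a Hermitian $O$ such that $\operatorname{tr}(O\rho_{x,t})$ is nonconstant in $x$ for every $t$. This excludes only finitely many proper subspaces. The vectors $m(u):=(\operatorname{tr}O\rho_{u_t,t})_t$ form a product set whose affine hull is $\mathbb R^T$. Hence there are real $\lambda_u$ with $\sum_u\lambda_u=1$ and $\sum_u\lambda_um(u)=0$.

Symmetrizability would give $\langle\pi_u,m(u')\rangle=\langle\pi_{u'},m(u)\rangle$. Then $\sum_u\lambda_u\pi_u$ would be orthogonal to every $m(u')$, and therefore zero. But its coordinates sum to $1$. ∎

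Now suppose $c(\mathcal W)\ge c>0$. Let $R=R(c,T)>0$ be the unique solution of

$$\psi(c-2R)=2TR.\tag{12}$$

Choose $P_t$ with $\chi(P_t,\{\rho_{x,t}\}_x)\ge c$ for each $t$. Lemma 3.2 gives $I\ge R$ for every $Q$. By Lemma 3.3 and [3], every rate below $R$ is achievable causally if secrecy is ignored.

The same holds for maximal error, by a random mask (cf. [1]). To send $m_1,\dots,m_k\in\mathbb Z_J$, draw $G$ uniformly and send $G,G+m_1,\dots,G+m_k$ in separate blocks. Each block carries a uniform message, and the rate loss vanishes as $k\to\infty$.

We use this public link to announce the states and to send a one-time pad ciphertext; for related uses of a key see [11]. Fix $k$ and $c'<c$. For each $t$ take a wiretap code of length $\ell$ with message set $\mathbb Z_J$, $J=\lfloor e^{\ell c'}\rfloor$, whose error and leakage are at most $\zeta$, where $\zeta\to0$ as $\ell\to\infty$.

The first phase has $n_1=(k+T)\ell$ channel uses. Group the occurrences of each state into consecutive runs of length $\ell$. At the start of a run, the transmitter draws a fresh uniform key in $\mathbb Z_J$, and sends it along the run with the code for that state. At most $T$ runs remain incomplete, so at least $k$ are complete. Let $G\in\mathbb Z_J^k$ consist of the keys of the first $k$ completed runs.

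In the second phase the transmitter publicly sends $t^{n_1}$ and $M+G$, where $M\in\mathbb Z_J^k$ is the message. The receiver decodes this phase first and then measures the $k$ runs. The error is at most $k\zeta+o(1)$.

Fix the state sequence, and let $\mathcal E$ be the wiretapper's system from the first phase. The runs are independent, so $I(G;\mathcal E)\le k\zeta$. The wiretapper's second system is produced from $M+G$ by a fixed channel. Hence the leakage is at most

$$I(M;\mathcal E,M+G)=H(M+G|\mathcal E)-H(G|\mathcal E)\le I(G;\mathcal E)\le k\zeta .$$

The code is causal. Its second phase carries at most $n_1\ln T+k\ell c'$ nats, at a rate as close to $R$ as we wish. Letting $\ell\to\infty$, then $k\to\infty$ and $c'\to c$, we obtain

$$F_0(c,T)\ge R,\qquad F(c,T)\ge\frac{cR}{R+c+\ln T}.\tag{13}$$

To estimate $R$, note that $(\sqrt\psi)'\le\frac12\sqrt\psi+\frac54$ almost everywhere. Integrate from $c-2R$ to $c$, and use (12), $e^R-1\le e^R\sqrt R$ and $T\ge2$:

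$$\sqrt{\psi(c)}\le e^R\sqrt{2TR}+\tfrac52(e^R-1)\le e^R\sqrt{11TR}.$$

So $1+\psi(c)/T\le1+11Re^{2R}\le e^{13R}$, that is, $R\ge\Lambda/13$. Since $\Lambda\le c$, (13) proves (6).

&nbsp;

We turn to (7). From here on all channels are classical. The input is $X$, the state is $S$, the receiver's output is $Y$ and the wiretapper's output is $Z$. The outputs are independent given $(S,X)$. A variable $V$ always satisfies the Markov condition $V-(S,X)-(Y,Z)$. We write $q$ for the law of $S$, and $q_V$ for its conditional law given $V$. Note that

$$\mathbb E\,d(q_V)=I(V;S)+d(q).\tag{14}$$

The *public capacity* of $\mathcal W$ is the capacity of its main channel with CSI and no secrecy requirement.

**Lemma 3.4.** *Let $a,b,\xi\ge0$ and $0\le\epsilon<1$. Suppose that for every law of $(V,S,X)$:*

1. $I(X;Z|S)\le b$;
2. $I(V;Y)-I(V;S,Z)\le a\,d(q)+\xi$;
3. *if $q=\bar q$, then $I(V;Y)-I(V;Z|S)\le\epsilon I(V;S)+\xi$.*

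*Then the public capacity is at most $b+\xi$. Also, even under weak secrecy,*

$$C_{CSI}(\mathcal W)\le a\,\frac{b+\xi}{1-\epsilon}+\xi .$$

*Proof.* Draw the states independently and uniformly. By the converse of Gelfand and Pinsker [15], the public capacity is at most the maximum of $I(V;Y)-I(V;S)$ over laws with $q=\bar q$. Conditions 3 and 1 bound this by $b+\xi$.

For a secret code with message $M$, put $O_i:=(S_i,Z_i)$ and $U_i:=(Y^{i-1},O_{i+1}^n)$. Secrecy gives $I(M;O^n)=I(M;Z^n|S^n)=o(n)$. Fano's inequality, the Csiszár–Körner identity [12], and condition 2 applied given $U_i$ yield

$$\ln J_n-o(n)\le\sum_i\big[I(M;Y_i|U_i)-I(M;O_i|U_i)\big]\le a\sum_iI(U_i;S_i)+n\xi .$$

It remains to bound $\sum_iI(U_i;S_i)$. Since the states are independent,

$$\sum_iI(O_{i+1}^n;O_i)=\sum_iH(Z_i|S_i)-H(Z^n|S^n)\le\sum_iI(X_i;Z_i|S_i)\le nb .$$

By the sum identity of [12],

$$\sum_iI(Y^{i-1};O_i|O_{i+1}^n)=\sum_iI(O_{i+1}^n;Y_i|Y^{i-1})\le\sum_iI(U_i;Y_i).$$

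Adding these gives $\sum_iI(U_i;O_i)\le nb+\sum_iI(U_i;Y_i)$. Subtract $\sum_iI(U_i;Z_i|S_i)$ and use condition 3:

$$\sum_iI(U_i;S_i)\le n(b+\xi)+\epsilon\sum_iI(U_i;S_i).$$

The claim follows. ∎

The first family of examples covers small $c$, uniformly in $T$.

**Lemma 3.5.** *For even $T$ and $0<p\le1/200$ there is a channel with $T$ states such that*

$$c(\mathcal W)\ge\frac p2,\qquad C_{CSI}(\mathcal W)\le\frac{4096\,p^3}{T\ln T},$$

*and whose public capacity is at most $32p^2/T$.*

*Proof.* The inputs are $x=\pm1$, and the states are pairs $(i,j)\in\{0,1\}\times\{1,\dots,T/2\}$. The receiver gets $Y=(A,W)$. The flag $A$ equals $i$ with probability $p$, equals $1-i$ with probability $\frac12-p$, and is erased otherwise. The vector $W\in\{\pm1\}^{T/2}$ has independent uniform entries, except that $W_j=x$ if $A=i$. The wiretapper gets $Z=\pm1$ with mean $\beta x$, where $\beta^2=b:=32p^2/T$.

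Condition 1 holds because $\phi(s)\le(s-1)^2$. For a fixed state the main channel has capacity $p\ln2$, attained by the uniform input. So $c(\mathcal W)\ge p\ln2-b\ge p/2$.

Let $m_t:=\mathbb E[X|S=t]$. Fix a value of $V$, and let $r$ and $m'_t$ be the corresponding conditional state law and input means. Put $r_i:=\sum_jr_{ij}$. The flag takes the value $i$ with probability

$$\pi_i=pr_i+(\tfrac12-p)(1-r_i)\ge p .$$

Given this value, $W$ has density $1+\sum_js_{ij}m'_{ij}w_j$ with respect to the uniform law, where $s_{ij}:=pr_{ij}/\pi_i$. Compare it with the density $1+s\sum_jm_{ij}w_j\ge\frac12$, where $s:=4p/T$; this density does not depend on $V$. The relative entropy is at most

$$2\sum_j(s_{ij}m'_{ij}-s\,m_{ij})^2\le4\sum_j(s_{ij}-s)^2+4s\sum_js_{ij}(m'_{ij}-m_{ij})^2 .$$

We have $\pi_i(s_{ij}-s)^2\le p\,(r_{ij}-4\pi_i/T)^2$ and $|4\pi_i-1|\le|2r_i-1|$. The vector $((2r_i-1)/T)_{i,j}$ is an orthogonal projection of $r-\bar q$. Consequently

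$$\sum_{i,j}(r_{ij}-4\pi_i/T)^2\le4\|r-\bar q\|_2^2 .$$

Averaging over the flag and over $V$ gives

$$I(V;W|A)\le16p\,\mathbb E\|q_V-\bar q\|_2^2+\frac{16p^2}T\,\mathbb E\big(\mathbb E[X|V,S]-\mathbb E[X|S]\big)^2 .$$

By Pinsker's inequality the last term is at most $I(V;Z|S)$. The erasure gives $I(V;A)\le\frac12I(V;S)$. With $a:=32p/\ln T\le\frac14$, (5) and (14) now show that

$$I(V;Y)-I(V;Z|S)\le(\tfrac12+a)I(V;S)+a\,d(q).$$

Apply Lemma 3.4 with $\epsilon=\frac34$ and $\xi=0$. ∎

The second family covers large $T$. A *base channel* is given by densities $0\le L_x\le N$ with respect to a probability $\mu$ on a finite set. We assume that its capacity $C_0$ is attained by the uniform input. Let $\bar L$ be the average of the $L_x$, and put $v:=\max_x\|L_x-\bar L\|^2\le2N$, with the norm of $L^2(\mu)$.

The associated *band channel* has output $Y=(Y_1,\dots,Y_T)$. In state $t$, the coordinate $Y_t$ is the output of the base channel, and the other coordinates are independent with law $\mu$. Thus the jammer leaves one of $T$ bands clear.

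**Lemma 3.6.** *For $0<\delta\le1/10$ there is $T_\delta$ with the following property. If $T\ge T_\delta$ and $N\le T^{\delta^2}$, then the band channel has a wiretapper for which*

$$c(\mathcal W)\ge C_0-\frac{KN}T,\qquad C_{CSI}(\mathcal W)\le(1+K\delta)\frac{C_0\,v}{2T\ln T}+KT^{-1-\delta/5}.$$

*Its public capacity is at most $(1+K\delta)\frac v{2T}+KT^{-1-\delta/5}$.*

*Proof.* Give $Z$ the density $1+\beta(L_x-\bar L)$, where $\beta:=(1+\delta)/\sqrt T$. For large $T$ we have $\beta N\le\delta$. Write $L_S$ and $L_{V,S}$ for the conditional means of $L_X$. By (4),

$$I(X;Z|S)\le b:=\frac{(1+\delta)^2v}{2(1-\delta)T},\qquad I(V;Z|S)\ge\frac1{2T}\,\mathbb E\|L_{V,S}-L_S\|^2.\tag{15}$$

In particular $c(\mathcal W)\ge C_0-b$. Put $\theta:=T^{-\delta}$ and $\omega:=T^{-\delta/3}$, so that $N^{3/2}\theta^{1/2}\le\omega$ and $N\theta\le1$.

*A quadratic approximation.* Consider any law of $(S,X)$, with state law $r$ and conditional mean densities $L_t$. The output has density $f=\sum_tr_tL_t(Y_t)\le N$ with respect to $\mu^T$. Put

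$$h_t:=L_t-1,\qquad\Delta(r):=\sum_t(r_t-\theta)_+,\qquad\Sigma:=\frac1{2T}\sum_tr_t\|h_t\|^2 .$$

We claim that

$$D(P_Y\|\mu^T)-\Sigma\le(5+\ln N)\Delta(r)+34\,\omega\,(d(r)+1/T),\tag{16}$$

and that the same bound holds for the absolute value of the left side when $\Delta(r)=0$.

In the proof of this claim, expectations are under $\mu^T$. Let $\tilde r_t:=\min(r_t,\theta)$ and $y:=\sum_t\tilde r_th_t(Y_t)$, and put $\tilde f:=\sum_t\tilde r_tL_t(Y_t)=1-\Delta+y$. Since $\phi'\le\ln N$ on $(0,N]$,

$$D(P_Y\|\mu^T)=\mathbb E\phi(f)\le\mathbb E\phi(\tilde f)+\Delta\ln N,$$

with equality if $\Delta=0$.

The summands of $y$ are independent, centered and bounded by $N\theta$, and $\|h_t\|^2\le N$. So $\mathbb Ey^2\le N\|\tilde r\|_2^2\le N\theta$ and $\mathbb Ey^4\le4N\theta\,\mathbb Ey^2$. By Cauchy–Schwarz, $\mathbb E|y|^3\le2\omega\|\tilde r\|_2^2$. The cubic estimate in (4) gives

$$\Big|\mathbb E\phi(\tilde f)-\tfrac12\sum_t\tilde r_t^2\|h_t\|^2\Big|\le5\Delta+8\omega\|\tilde r\|_2^2 .$$

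The lower bound in (4) gives $\|\tilde r-\bar q\|_2^2\le2\theta\,d(r)$, and hence $\|\tilde r\|_2^2\le4(d(r)+1/T)$. Replacing $\tilde r_t^2$ by $\tilde r_t/T$ in the last sum therefore costs at most

$$\tfrac N2\|\tilde r\|_2\|\tilde r-\bar q\|_2\le2\omega\,(d(r)+1/T).$$

As $\tilde r\le r$, with equality if $\Delta=0$, the claim follows.

*State laws with $\max_tq_t\le\theta^2$.* Write $I(V;Y)=\mathbb E\,D(P_{Y|V}\|\mu^T)-D(P_Y\|\mu^T)$. Apply (16) to the first term, and its reverse to the second. The $\Sigma$ terms contribute exactly $\frac1{2T}\mathbb E\|L_{V,S}-L_S\|^2$, which is at most $I(V;Z|S)$ by (15).

Convexity gives $q_t\phi(r_t/q_t)\ge(r_t-\theta)_+\ln(1/\theta)$. So $\mathbb E\,\Delta(q_V)\le I(V;S)/(\delta\ln T)$. For large $T$ we have $\frac{5+\ln N}{\delta\ln T}+34\omega\le2\delta$, and (14) yields

$$I(V;Y)-I(V;Z|S)\le2\delta\,I(V;S)+68\,\omega\,d(q)+68\,\omega/T.\tag{17}$$

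This applies to $q=\bar q$. So condition 3 of Lemma 3.4 holds with $\epsilon=2\delta$ and $\xi=68\omega/T$.

*All state laws.* We prove condition 2, with

$$a:=\frac{C_0}{(1-3\delta)\ln T}+68\omega,$$

by induction on the size of the support of $q$. Write $\mathcal G:=I(V;Y)-I(V;S,Z)$. If $\max_tq_t\le\theta^2$, use (17). If $q$ is a point mass, then $\mathcal G\le C_0\le a\,d(q)$.

Otherwise choose $t$ with $\theta^2<q_t<1$, and let primes denote conditioning on $S\ne t$. Reveal to the receiver whether $S=t$. The wiretapper already has this bit, so its contribution cancels, and

$$\mathcal G\le q_tC_0+(1-q_t)\,\mathcal G' .$$

On the other hand, for large $T$,

$$\begin{aligned}d(q)&=q_t\ln(Tq_t)+(1-q_t)\ln(1-q_t)+(1-q_t)\,d(q')\\&\ge q_t(1-3\delta)\ln T+(1-q_t)\,d(q').\end{aligned}$$

The induction hypothesis for $q'$ now gives $\mathcal G\le a\,d(q)+\xi$.

Finally apply Lemma 3.4, noting that $a\le K$, $b\le KN/T$ and $N\omega\le T^{-\delta/5}$. ∎

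We can now prove (7). If $c\le1/400$, use Lemma 3.5 with $p=2c$. For odd $T$, start with $T-1$ states and repeat one of them. This preserves $c(\mathcal W)$ and cannot raise a capacity. In this range $\Lambda\ge c^2/(2T)$ and $\Phi\ge c^3/(4T\ln T)$, so both bounds follow.

Let $c>1/400$ and $m:=\lceil e^{c+1}\rceil$. Then $m\le K\psi(c)$ and $\ln m\le Kc$. Take the noiseless base channel on $m$ letters with uniform $\mu$, so that $N=m$, $C_0=\ln m$ and $v=m-1$. For any law of $(S,X)$ with state law $r$, Jensen's inequality gives

$$D(P_Y\|\mu^T)=\sum_tr_t\,\mathbb E_{\mu^T}[L_t\ln f]\le\sum_tr_t\ln\mathbb E_{\mu^T}[L_tf]\le\sum_tr_t\ln(1+(m-1)r_t).$$

A second application gives

$$D(P_Y\|\mu^T)-d(r)\le\ln\sum_t\frac{1+(m-1)r_t}T=\ln\Big(1+\frac{m-1}T\Big).$$

Applied given $V$, this bounds $I(V;Y)-I(V;S)$ when $q=\bar q$. By [15], $F_0\le\ln(1+(m-1)/T)\le K\Lambda$.

If $T$ exceeds a suitable absolute constant and $m\le T^{1/100}$, then Lemma 3.6 with $\delta=1/10$ gives $c(\mathcal W)\ge c$ and

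$$F(c,T)\le K\frac{m\ln m}{T\ln T}\le K\frac{c\,\psi(c)}{T\ln T}\le K\Phi(c,T).$$

In all remaining cases $\ln T\le Kc$, so $F\le F_0\le K\Lambda\le K\Phi$. This proves (7).

&nbsp;

It remains to prove (8). Fix $c$. By (12), $R\to0$ and $2TR\to\psi(c)$ as $T\to\infty$. So (13) gives both lower bounds.

For the upper bounds, let $p$ attain the minimum in the definition of $\psi(c)$. Choose positive integers $m,k$ with $m/k>e^{c/p}$, and choose $0<\eta<1$. On input $x\in\mathbb Z_m$, the base channel outputs an erasure with probability $1-p$. Otherwise it outputs a uniform element of $x+\{1,\dots,k\}$. Let $\mu$ give mass $\eta$ to the erasure and be uniform on the rest. Then

$$C_0=p\ln\frac mk>c,\qquad v=\frac{p^2(m/k-1)}{1-\eta},$$

and $N$ does not depend on $T$. For every $\delta\in(0,1/10]$ and all large $T$, Lemma 3.6 applies and gives $c(\mathcal W)\ge c$. Hence

$$\limsup_{T\to\infty}T\ln T\cdot F(c,T)\le(1+K\delta)\frac{C_0v}2,\qquad\limsup_{T\to\infty}T\cdot F_0(c,T)\le(1+K\delta)\frac v2 .$$

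Let $\delta\to0$, $\eta\to0$ and $m/k\downarrow e^{c/p}$. Then $C_0\to c$ and $v\to\psi(c)$, which proves (8). ∎
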